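# Mixing Mistaken for Clockwork

Claude

*Autonomous unpublished manuscript*

Belot showed that an open-minded Bayesian who is asked whether a binary sequence is periodic fails on a topologically large set of sequences. I ask how badly a Bayesian can be misled by a stationary chance process if she gives each periodic sequence positive credence. Some mixing process always keeps her, with chance one, from converging to the truth. If she recognizes period $p$ after polynomially many observations, some mixing process makes her credence in the false answer tend to one in probability. Among recognition deadlines of at least $4p^2$, this can be forced exactly when every iterate of the deadline is subexponential. For a deadline growing like the $\tau$-th fractional iterate of the exponential ($0\le\tau\le1$), the supremum of the chances of error that mixing processes can force at all late times is $1-\tau$.

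**1. Introduction.** Belot (2013, sec. 5) imagines an agent who watches Hyperion tumble, records one bit each second, and wonders whether the record is periodic or the system chaotic. His theorem says that if she is open-minded, she vacillates forever on a residual set of records, although she is certain that she will settle on the truth. It does not say that a chaotic source would ever produce such a record, or that she would be wrong at more than rare moments.

Both gaps can be addressed. Take the source to be a stationary chance process, and suppose that the agent gives every periodic sequence some credence. Her fate then depends on how chaotic the source is and on how quickly she recognizes periodicity when it is present. In outline (section 2 has the exact statement):

a) Some mixing process keeps her from converging to the truth, with chance one. Ergodic processes of positive entropy cannot in general do so.

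b) Some weakly mixing process *deceives* her: the record is almost surely not periodic, yet her credence that it is periodic tends to one in probability.

c) A mixing process can deceive all agents who recognize period $p$ by time $T(p)\ge4p^2$ if and only if $T$, $T\circ T$, $T\circ T\circ T,\dots$ are all subexponential.

d) If $T$ grows like the $\tau$-th iterate of the exponential, $0\le\tau\le1$, mixing processes can hold the chance of error of all such agents above any level below $1-\tau$, and above no higher level.

Discussion of Belot's argument has largely concerned whether topological size matters (Huttegger 2015; Cisewski et al. 2018), whether finite additivity allows modesty (Elga 2016; Nielsen and Stewart 2019), and which inductive problems give rise to typical failure (Zaffora Blando 2024). Gong et al. (2021) discuss convergence to a falsehood by finitely additive credences, and I adapt their word for it. For the related problem of deciding whether a mean is rational (Cover 1973), residual failure is due to Koplowitz, Steif, and Nerman (1995), and Leshem (2026) characterizes the possible sets of oscillation.

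For stationary sources, the closest result I know comes from a category argument. Periodic processes are dense among stationary ones (Parthasarathy 1961), so a typical stationary process imitates periodicity infinitely often. In this spirit, Das et al. (2021) show that typical invariant measures of certain maps live on the Liouville points. But typical stationary processes are not mixing, and errors made infinitely often may still be rare. Results a–d therefore need explicit constructions and matching bounds, and I have not found them in the literature.

Section 2 reduces the problem to one about periods of finite strings. Section 3 shows what chance processes cannot do to our agent, and section 4 shows what they can. Section 5 returns to orgulity.

**2. Deadlines.** Let $\mathcal C$ be the space of binary sequences $x=(x_1,x_2,\dots)$. Let $R$ be the countable set of periodic sequences, those for which some $p\geq1$ satisfies $x_{i+p}=x_i$ for all $i$. A *prior* is a Borel probability measure $P$ on $\mathcal C$. For a prior of full support, write
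$$c_n(x)=P(R\mid x_1\dots x_n).$$
The prior is *open-minded*, in Belot's sense, if every finite string has an extension on which this credence is at least $1/2$ and another on which it is less than $1/2$. Call it *receptive* if $P(\{x\})>0$ for every $x\in R$. Belot's examples of open-minded priors (2013, n. 37) are receptive.

*Processes.* A *process* is a shift-invariant probability measure on $\mathcal C$ other than the point masses at the two constant sequences. For a process $\mu$, let $\mu^\ell$ be the law of $x_1\dots x_\ell$, and let $\mu^{\ell,n}$ be the joint law of the windows $x_1\dots x_\ell$ and $x_{n+1}\dots x_{n+\ell}$. The process is *mixing* if $\mu^{\ell,n}\to\mu^\ell\times\mu^\ell$ as $n\to\infty$, for every $\ell$. It is *weakly mixing* if this holds along some sequence of values of $n$, the same for all $\ell$. The latter condition excludes nonconstant eigenfunctions and is equivalent to the usual one (see Walters 1982, sec. 1.7).

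An ergodic process with an atom lives on a single periodic orbit. So weakly mixing processes, and ergodic processes of positive entropy, have no atoms and give $R$ chance zero. For such a process, the *chance of error* at stage $n$ is $\mu\{c_n\ge1/2\}$, and $\mu$ *deceives* $P$ if $c_n\to1$ in $\mu$-probability.

*Speed of recognition.* A *deadline* is a nondecreasing function $T$ from the positive integers to themselves with $T(p)\ge4p^2$. A prior of full support *meets* $T$ if, for all sufficiently large $p$,
$$c_n(x)\ge \frac p{p+1}\quad\text{whenever $x$ has a period at most $p$ and $n\ge T(p)$.}$$
For example, put half of your credence on fair coin tossing. Put the other half on the hypothesis that a length $p$ is drawn with probability $2^{-p}$ and a uniformly random word of that length is repeated forever. On a sequence with a period at most $p$, your odds on $R$ at stage $n$ are at least $2^n4^{-p}$. So you meet the deadline $4p^2$.

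Write $T^j$ for the $j$-fold iterate of $T$. Call $T$ *tame* if, for each $j$, we have $T^j(p)\le2^p$ for all large $p$. Polynomial and quasi-polynomial deadlines are tame. A deadline growing like $2^{\sqrt p}$ is not.

A *height function* is a continuous increasing bijection $h:[1,\infty)\to[0,\infty)$ with $h(2^y)=h(y)+1$. One is obtained by extending $h(y)=y-1$ from $[1,2]$. Say that $T$ has *order* $\tau$ if $h(T(p))-h(p)\to\tau$ for some height function $h$. This is the standard way of comparing a function with fractional iterates of an exponential (see Szekeres 1962).

Height functions are insensitive to powers:
$$h(y^a)-h(y)\to0\quad\text{as }y\to\infty,\text{ for each }a>0.\tag{1}$$
To see this, note that $\log_2$ shrinks distances on $[2,\infty)$ and preserves differences of height. Repeated logarithms carry any two points within distance one of each other into $[1,3]$, so $h$ is uniformly continuous. And the threefold logarithms of $y^a$ and $y$ differ by $o(1)$. By (1), polynomial deadlines have order 0, exponential deadlines have order 1, and $\max\{4p^2,\lceil h^{-1}(h(p)+\tau)\rceil\}$ has order $\tau$ for any $\tau\ge0$.

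**Theorem.** *Every receptive prior meets some deadline. For each deadline $T$ there is a receptive, open-minded prior $P_T$ meeting $T$ for which the following hold.*

*a) Under some mixing process, every prior meeting $T$ has $\limsup_n c_n=1$ almost surely. Under every ergodic process of positive entropy, $P_T$ has $c_n\to0$ almost surely.*

*b) Some weakly mixing process deceives every prior meeting $T$.*

*c) If $T$ is tame, some mixing process deceives every prior meeting $T$. If $T$ is not tame, no mixing process deceives $P_T$. If $T(p)\ge4^p$ for all $p$, then $P_T$ has $c_n\to0$ in probability under every mixing process.*

*d) Suppose that $T$ has order $\tau\in[0,1]$. For each $\eta>0$ there is a mixing process under which, for every prior meeting $T$, the chance of error has lower limit at least $1-\tau-\eta$. Under every mixing process, the chance of error of $P_T$ has lower limit at most $1-\tau$.*

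We begin by removing priors from the problem. Let $\pi_n(x)$ be the least period of $x_1\dots x_n$, that is, the least $p\ge1$ with $x_{i+p}=x_i$ whenever $i+p\le n$. It is nondecreasing in $n$. Let $L(n)$ be the largest $p$ with $T(p)\le n$, or 0 if there is none. Then $L$ is nondecreasing and unbounded, and $L(n)\le\min\{n/4,\sqrt n\}$. Put
$$A_n=\{x:\pi_n(x)\le L(n)\}=\{x:T(\pi_n(x))\le n\}.$$
Call the string $x_1\dots x_n$ *clocklike* if $x\in A_n$.

**1.** *Every receptive prior meets some deadline.* If $x\in R$, the prior probability of $x_1\dots x_n$ decreases to $P(\{x\})>0$, so $c_n(x)\to1$. For each $p$, only finitely many sequences have a period at most $p$. So any sufficiently fast-growing $T$ will do.

**2.** *If $P$ meets $T$, then $\inf_{x\in A_n}c_n(x)\to1$.* A clocklike string of length $n$ begins a sequence with a period at most $L(n)$. So for large $n$ it yields credence at least $L(n)/(L(n)+1)$.

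**3.** *There is a receptive, open-minded prior $P_T$ that meets $T$ and satisfies $|c_n-\mathbf 1_{A_n}|\le8^{-n}$ everywhere, for all $n\ge1$.* Let $u$ have length $n\ge1$. At most one of $u0$ and $u1$ is clocklike. For if they had periods $p,q\le L(n+1)$ respectively, then $p+q\le n$ and
$$0=u_{n+1-p}=u_{n+1-p-q}=u_{n+1-q}=1.$$
So $u$ has an infinite extension $y(u)$ whose initial segments of length at least $n$ all share the status of $u$, clocklike or not. If $u$ is clocklike, continue it with its least period. Otherwise, keep appending a bit that leaves the string nonclocklike. Since all long initial segments of a periodic sequence are clocklike, $y(u)\in R$ if and only if $u$ is clocklike.

For every nonempty string $u$, place mass $4^{-|u|^2}$ on $y(u)$. Normalize to get $P_T$. Suppose that $u$, of length $n$, has been observed. If $|v|\le n$ and $y(v)$ extends $u$, then $v$ has the same status as $u$. Such strings $v$, which include $u$, contribute mass at least $4^{-n^2}$. Longer strings contribute at most
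$$\sum_{m>n}2^m4^{-m^2}\le8^{-n}\,4^{-n^2}.$$
This gives the inequality, from which it follows that $P_T$ meets $T$. It is open-minded because every string has both clocklike and nonclocklike extensions. It is receptive because clocklike continuations are unique, so that each $x\in R$ equals $y(x_1\dots x_n)$ for large $n$.

By 2 and 3, it remains only to determine how often, and with what chance, the events $A_n$ can occur.

*Remark 1.* Open-mindedness cannot replace receptivity. For each word $w$ of length $k\ge1$, let $r_w$ repeat $w\,1\,0^k\,1$ forever. Add mass $16^{-k}$ at each $r_w$ to the fair coin measure, and normalize. Let $\mu$ be any atomless process. By stationarity, the chances that $10^k1$ occupies places $k+1,\dots,2k+2$ sum over $k$ to at most one. So almost surely this happens for only finitely many $k$, and for large $n$ the data refute every $r_w$ with $2|w|+2\le n$. The remaining atoms weigh $O(8^{-n/2})=o(2^{-n})$. Hence $c_n\to0$ almost surely. Taking $\mu$ to be the fair coin, and noting that $c_n(r_w)\to1$, we see that this prior is open-minded.

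**3. Some Comfort.** Positive entropy is incompatible with repeated imitation of periodicity.

**4.** *Under an ergodic process of positive entropy, almost surely only finitely many $A_n$ occur.* Let the entropy be $H>0$ bits. By the Shannon–McMillan–Breiman theorem, almost surely the observed string of length $n$ has chance at most $2^{-nH/2}$ for all large $n$. There are at most $2^{\sqrt n+1}$ clocklike strings of length $n$. Since $\sum_n2^{\sqrt n+1-nH/2}<\infty$, the Borel–Cantelli lemma applies.

Mixing imposes a weaker constraint: apparent periods cannot be too short. The idea that very good periodic approximation obstructs mixing goes back at least to Katok and Stepin (1967).

**5.** *If $\mu$ is mixing, then $\mu\{\pi_n\le\log_4n\}\to0$. In particular, $\mu(A_n)\to0$ if $T(p)\ge4^p$ for all $p$.* Let $q=\lfloor\log_4n\rfloor$ and $\lambda=\operatorname{lcm}(1,\dots,q)$. Then $q\le\lambda\le3^q$, the upper bound being due to Hanson (1972). Fix $\ell$. For large $n$ we have $\lambda+\ell\le n$, and then $\pi_n\le q$ implies that the first $\ell$ bits recur $\lambda$ places later. By mixing, the chance of this recurrence tends to $\sum_u\mu^\ell(u)^2$. Since $\mu$ has no atoms, that sum tends to zero as $\ell\to\infty$.

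So a mixing process that keeps looking periodic must keep changing its apparent period. Each change takes time, because of the following special case of the theorem of Fine and Wilf (1965).

**6.** *If $\pi_n(x)=p$ and $2p\le m\le n$, then $\pi_m(x)=p$.* Let $q=\pi_m(x)\le p$. For $m<i\le n$, induction on $i$ gives
$$x_i=x_{i-p}=x_{i-p-q}=x_{i-q}.$$
So $q$ is a period of $x_1\dots x_n$, and $q=p$.

Thus an apparent period $p$ is visible from time $2p$, does not make the data clocklike until time $T(p)$, and must usually be abandoned by time $4^p$. Both of our bounds come from comparing these three times.

**7.** *If $\mu$ is mixing and $\mu(A_n)\to1$, then $T$ is tame.* Put $M(n)=2L(n)\le n/2$. By 6, $\pi_n=\pi_{M(n)}$ on $A_n$. Fix $j$. If $x\in A_m$ for each of $m=n,M(n),\dots,M^{j-1}(n)$, then
$$\pi_n(x)=\pi_{M^j(n)}(x)\le M^j(n).$$
These values of $m$ all tend to infinity with $n$, so this event has chance tending to one. By 5, $M^j(n)>\log_4n$ for all large $n$.

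Now $M^2\le L$, so monotonicity gives $M^{2j}\le L^j$. Therefore, for each $j$, we have $L^j(4^p)\ge p$ for large $p$. Since $L(n)\ge p$ is equivalent to $n\ge T(p)$, this says that $T^j(p)\le4^p$. Finally $T^{j+1}(p)\ge T^j(p)^2$, so $T^j(p)\le2^p$ for large $p$.

**8.** *If $\mu$ is mixing and $T$ has order $\tau\in[0,1]$, then $\liminf_n\mu(A_n)\le1-\tau$.* Let $B_n=A_n\cap\{\pi_n>\log_4n\}$. By 5, it suffices to prove the bound for $B_n$. We measure time by height, writing $n(t)=\lceil h^{-1}(t)\rceil$ for $t\ge0$. Fix a sequence $x$ and set
$$E_p=\{t:x\in B_{n(t)},\ \pi_{n(t)}(x)=p\},\qquad I_p=[h(2p),\,h(T(p)-1)].$$
By (1), the lengths $|I_p|$ tend to $\tau$.

Consider those $p$ for which $E_p$ is nonempty. For $t\in E_p$ we have $T(p)\le n(t)<4^p$. So $E_p$ lies to the right of $I_p$ and to the left of $h(4^p)=h(2p)+1$. In particular $|I_p|+|E_p|\le1$, and it follows that for every $H>0$,
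$$|E_p\cap[0,H]|\le(1-|I_p|)\,\bigl|(I_p\cup E_p)\cap[0,H]\bigr|.$$
By 6, $\pi_{n(t)}(x)=p$ throughout $I_p$. Hence the sets $I_p\cup E_p$ under consideration are pairwise disjoint. Summing over $p$, and noting that any finite number of terms contributes a bounded amount, we find
$$\limsup_{H\to\infty}\frac1H\bigl|\{t\le H:x\in B_{n(t)}\}\bigr|\le1-\tau.$$
This holds for every $x$. By Fubini's theorem and the reverse Fatou lemma, the averages $H^{-1}\int_0^H\mu(B_{n(t)})\,dt$ have upper limit at most $1-\tau$. The claim follows.

Together with 3, these facts establish everything the theorem says about $P_T$.

**4. Counterfeit Clockwork.** We now build the processes. Concatenating independent blocks and repeating a long block are standard operations (Parthasarathy 1961; Shields 1996). So is defeating a statistical procedure by modifications at ever larger scales (Bailey 1976). Two further devices are needed here. Only a small part of the measure changes its period at any one scale, so that most records look periodic at any given time. And periods are chosen at random among primes, so that no lag resonates with many of them.

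Let $\rho$ be a process and $s\ge2$ an integer.

*Cutting.* Concatenate independent blocks with law $\rho^s$. Delete the first $U$ bits, where $U$ is independent and uniform on $\{0,\dots,s-1\}$. Call the resulting law $C_s\rho$.

*Looping.* For $p>s^3$, take the first $p$ bits of a sample from $C_s\rho$ and repeat that word forever. Delete the first $V$ bits, where $V$ is independent and uniform on $\{0,\dots,p-1\}$. Call the resulting law $K_{s,p}\rho$. Let $K_s\rho$ be the uniform average of $K_{s,p}\rho$ over the primes $p\in(s^3,2s^3]$.

All of these laws are stationary, and
$$(K_s\rho)(A_n)=1\quad\text{whenever }n\ge T(2s^3).\tag{2}$$

Write $\|\rho-\rho'\|_n$ for the total variation distance on the first $n$ bits, that is, the greatest difference in the chance of an event determined by those bits. Given a window length $\ell$ and a process $\mu$, let $D_n(\rho)$ be the total variation distance from $\rho^{\ell,n}$ to $\mu^\ell\times\mu^\ell$. The function $D_n$ is convex, and $|D_n(\rho)-D_n(\rho')|\le\|\rho-\rho'\|_{n+\ell}$. The process $\mu$ is mixing just in case $D_n(\mu)\to0$ for each $\ell$.

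**9.** *Put $\delta=2\|\rho-\mu\|_\ell+4\ell/s$. There is an absolute constant $\kappa$ such that:*

*i) $\|C_s\rho-\rho\|_n\le n/s$ and $\|K_s\rho-\rho\|_n\le2n/s$ for all $n$.*

*ii) If $n<s$, then $D_n(C_s\rho)$ and $D_n(K_s\rho)$ are at most $D_n(\rho)+\delta$.*

*iii) If $n\ge s$, then $D_n(C_s\rho)\le\delta$. If $n$ is at distance at least $s$ from every multiple of $p$, then $D_n(K_{s,p}\rho)\le\delta$.*

*iv) If $s\le n\le2^s$, then $D_n(K_s\rho)\le\delta+\kappa/s$.*

Call a window *intact* if it is a contiguous piece of one of the independent blocks. Whether it is intact depends only on $U$ and $V$. A window of length $n$ fails to be intact with chance at most $n/s$ after cutting, and at most $n/s+n/p$ after looping. Given $U$ and $V$, an intact window has law $\rho^n$, because $\rho$ is stationary. This proves i.

Now consider our two windows of length $\ell$ at lag $n$. Both are intact except with chance at most $4\ell/s$. Condition on values of $U$ and $V$ for which they are. If the windows come from different blocks, their joint law is $\rho^\ell\times\rho^\ell$, which is within $2\|\rho-\mu\|_\ell$ of $\mu^\ell\times\mu^\ell$.

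If they come from the same block, their starting points within it differ by some $d$ with $|d|<s$. After cutting, $d=n$. After looping, $d\equiv n\pmod p$. Under the hypotheses of iii this is impossible, which proves iii. If $n<s$, then $d=n$ in either case, since $p>2s$, and the joint law is $\rho^{\ell,n}$. This proves ii.

For iv, a prime that violates the hypothesis of iii divides one of the fewer than $2s$ integers strictly between $n-s$ and $n+s$. These integers are positive and at most $2^{s+1}$. So each has at most $(s+1)/\log_2(s^3)$ prime factors exceeding $s^3$. By Chebyshev's estimate, there are at least $\gamma s^3/\log_2(s^3)$ primes in $(s^3,2s^3]$, for an absolute constant $\gamma>0$. The proportion of offending primes is therefore at most $2s(s+1)/(\gamma s^3)\le3/(\gamma s)$. Convexity gives iv.

Each construction below starts from the fair coin measure $\mu_0$. It uses integers $s_1\ge2$ and $s_{k+1}\ge s_k^2$, and by 9.i it yields processes $\mu_k$ with $\|\mu_k-\mu_{k-1}\|_n\le2n/s_k$ for all $n$. Such a sequence converges on every finite window to a stationary measure $\mu$, and
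$$\|\mu-\mu_k\|_n\le4n/s_{k+1}.\tag{3}$$
Our operations preserve the law of a single bit, so $\mu\{x_1=1\}=1/2$ and $\mu$ is a process. From now on, $D_n$ refers to this limit $\mu$ and an arbitrary fixed $\ell$.

*The basic scheme.* Suppose that $s_1=2$, that $s_{k+1}\ge T(2s_k^3)$, and that $1=\varepsilon_1\ge\varepsilon_2\ge\cdots\to0$. Define
$$\nu_k=K_{s_k}\mu_{k-1},\qquad\mu_k=(1-\varepsilon_k)\mu_{k-1}+\varepsilon_k\nu_k.$$

**10.** *In the basic scheme, $\mu(A_n)\to1$.* Let $s_k\le n<s_{k+1}$, with $k\ge2$. The measure $\mu_{k-1}$ is a mixture of $\nu_1,\dots,\nu_{k-1}$, so $\mu_{k-1}(A_n)=1$ by (2). By (3),
$$\|\mu-\mu_{k-1}\|_n\le\varepsilon_k+\varepsilon_{k+1}+4n/s_{k+2},$$
and this tends to zero.

**11.** *For any deadline, the basic scheme can be made to yield a weakly mixing process.* Take $\varepsilon_k=1/k$, so that $\mu_k=(\nu_1+\dots+\nu_k)/k$. Let $N_k$ be the product of the odd primes up to $2s_k^3$, and put
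$$s_{k+1}=\max\{T(2s_k^3),N_k^2\},\qquad m_k=(N_k-1)/2.$$
Let $p$ be a prime used in forming $\nu_j$, where $j\le k$. Then $2m_k\equiv-1\pmod p$, so $m_k$ is at distance $(p-1)/2\ge s_j$ from the nearest multiple of $p$. By 9.iii and (3), $D_{m_k}(\nu_j)\le12\ell/s_j$. Since $\sum_j1/s_j\le1$,
$$D_{m_k}(\mu)\le\frac{12\ell}k+\frac{4(m_k+\ell)}{N_k^2}\to0.$$
With 2 and 10, this proves part b.

**12.** *For a tame deadline, the basic scheme can be made to yield a mixing process.* Take $s_{k+1}=T(2s_k^3)$. Since $T^2(s)\ge2s^3$, we have $s_{k+1}\le T^3(s_k)$. So for each fixed $J$ and all large $k$, tameness gives
$$s_{k+1}\le T^{3J+3}(s_{k-J})\le2^{s_{k-J}}.$$
Let $J_k$ be the largest integer $J\in[0,k/2]$ with $s_{k+1}\le2^{s_{k-J}}$, or 0 if there is none. Then $J_1=0$ and $J_k\to\infty$. Put
$$\varepsilon_k=\Bigl(1+\min_{i\ge k}J_i\Bigr)^{-1/2}.$$
This sequence is nonincreasing from 1 to 0, and $\varepsilon_kJ_k\to\infty$.

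Let $s_k\le n<s_{k+1}$, with $k$ large. The measure $\mu_k$ is a mixture of $\mu_{k-J_k}$ and the measures $\nu_j$ with $k-J_k<j\le k$. The weight of $\mu_{k-J_k}$ is at most $e^{-\varepsilon_kJ_k}$. Each of these indices $j$ satisfies $j>k/2$ and $s_j\le n\le2^{s_j}$. So by 9.iv and (3),
$$D_n(\nu_j)\le(12\ell+\kappa)/s_j.$$
Hence $D_n(\mu_k)\to0$ as $n\to\infty$. Also
$$\|\mu-\mu_k\|_{n+\ell}\le\varepsilon_{k+1}+4(n+\ell)/s_{k+2}\to0.$$
So $D_n(\mu)\to0$. With 2 and 10, this completes part c.

For an arbitrary deadline we can still obtain mixing, by cutting up each loop once it has done its work.

**13.** *For any deadline, there is a mixing process under which infinitely many $A_n$ occur almost surely.* Starting from $s_1=2$, put $n_k=T(2s_k^3)$, $t_k=n_k^2$, and $s_{k+1}=t_k^2$. Define
$$\rho_k=\frac{k\,\mu_{k-1}+K_{s_k}\mu_{k-1}}{k+1},\qquad\mu_k=C_{t_k}\rho_k.$$
Then $\|\mu_k-\mu_{k-1}\|_n\le n/t_k+n/s_k$, so (3) applies. Moreover $\|\rho_k-\mu\|_\ell\to0$.

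Let $t_{k-1}\le n<t_k$, and let $n\to\infty$. By 9.iii, $D_n(\mu_{k-1})\to0$. By convexity, $D_n(\rho_k)\to0$. By 9.ii, $D_n(\mu_k)\to0$. By (3), $D_n(\mu)\to0$. So $\mu$ is mixing.

Let $F_{j,k}$ be the event that none of $A_{n_j},\dots,A_{n_k}$ occurs, with $F_{j,j-1}=\mathcal C$. For $k\ge j$ it depends on the first $n_k$ bits. By (2) and 9.i,
$$\mu_k(F_{j,k})\le\frac k{k+1}\,\mu_{k-1}(F_{j,k-1})+\frac1{n_k}.$$
Induction gives $\mu_k(F_{j,k})\le j/(k+1)+\sum_{i\ge j}1/n_i$. Since $\|\mu-\mu_k\|_{n_k}\to0$, we obtain
$$\mu\Bigl(\bigcap_{k\ge j}F_{j,k}\Bigr)\le\sum_{i\ge j}\frac1{n_i}.$$
The left side is nondecreasing in $j$ and the right side tends to zero. So the left side always vanishes. With 2, this completes part a.

To approach the bound in 8, each period must be kept for almost as long as mixing allows. So we now replace only the oldest loops.

**14.** *If $T$ has order $\tau\in[0,1]$, then for each integer $g\ge2$ there is a mixing process with $\liminf_n\mu(A_n)\ge1-\tau-4/g$.* Let
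$$s_k=\Bigl\lceil h^{-1}\Bigl(b+\frac k{g+2}\Bigr)\Bigr\rceil.$$
By (1), we may choose $b$ so large that $s_1\ge2$ and $s_{k+1}\ge s_k^2$ for all $k\ge1$. Also $h(s_k)=b+k/(g+2)+o(1)$. Let $\nu_k$ be the fair coin measure for $k\le0$. For $k\ge1$ define
$$\rho_k=\frac{\nu_{k-g}+\nu_{k-g-1}}2,\qquad\nu_k=K_{s_k}\rho_k,\qquad\mu_k=\frac{\nu_k+\dots+\nu_{k-g+1}+\frac12\nu_{k-g}}{g+\frac12}.$$
Then $\mu_k-\mu_{k-1}=(\nu_k-\rho_k)/(g+\frac12)$, so (3) applies.

First we check that $\nu_k$, and hence $\rho_k$, converges to $\mu$ on finite windows. Fix a cylinder set $B$ and let $v_k$ be the column vector $(\nu_k(B),\dots,\nu_{k-g}(B))$. Then $v_k=Sv_{k-1}+e_k$, where $S$ is a fixed stochastic matrix and $\sum_k\|e_k\|_\infty<\infty$ by 9.i. The chain with matrix $S$ moves from state 0 to state $g-1$ or $g$, and from any other state $i$ to $i-1$. It is irreducible and has cycles of the coprime lengths $g$ and $g+1$. So the powers of $S$ converge to a matrix with identical rows. By dominated convergence,
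$$v_k=S^kv_0+\sum_{j=1}^kS^{k-j}e_j$$
converges to a constant vector. The constant is $\mu(B)$, since $\mu_k(B)$ is a weighted average of the entries of $v_k$.

Next we check mixing. Let $s_k\le n<s_{k+1}$, and let $n\to\infty$. Since
$$h(s_{k+1})-h(s_{k-g})\to\frac{g+1}{g+2}<1,$$
eventually $s_{k+1}\le2^{s_{k-g}}$. By 9.iv, $D_n(\nu_j)\to0$ uniformly for $k-g\le j\le k$. Hence $D_n(\rho_{k+1})\to0$, and then $D_n(\nu_{k+1})\to0$ by 9.ii. So $D_n(\mu_{k+1})\to0$, and $D_n(\mu)\to0$ by (3).

Finally, (1) gives $h(T(2s_j^3))=h(s_j)+\tau+o(1)$. So for large $k$, every component $\nu_j$ of $\mu_{k+1}$ with $k-j>\tau(g+2)$ satisfies $T(2s_j^3)\le s_k\le n$. By (2), it gives $A_n$ chance one. There are at most $\tau(g+2)+2$ other components, each of weight at most $1/g$. Since $\|\mu-\mu_{k+1}\|_n\to0$,
$$\liminf_n\mu(A_n)\ge1-\frac{\tau(g+2)+2}g\ge1-\tau-\frac4g.$$
With 2, this completes part d and the proof of the theorem.

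*Remark 2.* The processes of this section also mislead an agent who meets $T$ and is asked Belot's other question, whether the sequence encodes a rational number. Her credence in rationality is at least her credence in periodicity, while an atomless process gives the rationals chance zero.

**5. Pride and Haste.** Some tame deadlines eventually exceed every polynomial. So there is a single mixing process $\mu$ that deceives every prior meeting a polynomial deadline. Under $\mu$, each such prior fails to converge to the truth with chance one. Yet each gives its own failure set probability zero (Belot 2013, sec. 4), and so is singular with respect to $\mu$. A Bayesian who reserves any positive credence for this one chance hypothesis therefore cannot meet any polynomial deadline. One who does meet such a deadline is certain that she will succeed, although under $\mu$ her chance of being confidently wrong tends to one.

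Two replies deserve attention.

i) One may doubt that topologically typical sequences deserve a hearing, since their relative frequencies do not even converge (cf. Cisewski et al. 2018). That doubt does not apply here. By the ergodic theorem, almost every record produced by our processes has a limiting frequency for every finite pattern. In the mixing cases, distant observations are also asymptotically independent, a property that has been proposed as the defining mark of chaos (Werndl 2009). Nor would a retreat to finite additivity prevent the errors. The lower bounds use only the deadline, so they apply to any method that meets it. Such a retreat could affect only the agent's confidence that the errors will not occur.

ii) One may insist that real chaos requires positive entropy. This reply succeeds against the present examples. By 4, they all have entropy zero, and I have not shown that they arise from smooth mechanical systems. An agent who knows that Hyperion's record is either periodic or produced by an ergodic process of positive entropy can adopt $P_T$ with $T(p)=4p^2$, and she will converge to the truth with chance one. But her success then rests on a substantive piece of physical knowledge. If she knows only that the source is periodic or mixing, no receptive prior guarantees her almost sure convergence to the truth, and no prior meeting a tame deadline protects her from deception.
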